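\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Xs}{\overline{\mathcal{X}}}
\newcommand{\Res}{\mathcal{R}}
\DeclareMathOperator{\dist}{dist}

\begin{document}
\title{Rebidding and market power in balancing markets with two energy storages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A storage that balances a power system can revise its bids as its state of charge changes. Each bid then affects which firm will later be full or empty, and so which firm will later face no competition. We study this stochastic game for two lossless storages that have no power limits and must offer all of their capacity. For bid curves with Vickrey payments, we obtain the truthful equilibrium in closed form, for all capacities, finite horizons and imbalance distributions. For pay-as-bid prices in $[-R,R]$ and a total charge that follows a birth--death chain, we show that every stationary Bertrand equilibrium pays patient firms at least $2R$ times an effective resistance of the grid of states per period.

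Two consequences follow for the Vickrey market with identical firms of capacity $S$. If imbalances are i.i.d., centered and log-concave, rebidding costs $(2/\pi+o(1))\ln S$ times as much in the long run as the fixed-price market of Taylor, Mathieu, Callaway and Poolla. If the firms start half full and their total charge has bounded, symmetric, unimodal i.i.d.\ deviations from that level, the fixed price is zero for large $S$, while the long-run average price under rebidding is at least one third of the cap. The resistance bound gives pay-as-bid counterparts of both lower bounds.
\end{abstract}

\section{Introduction}

Taylor, Mathieu, Callaway and Poolla \cite{TMCP} model a balancing market in which two storages each set one price, which stays in force for a whole sequence of random imbalances. They solve this game and observe numerically that a long market horizon tends to lower prices. They leave open the dynamic stochastic game formed by a sequence of such markets. That game is needed to decide how often firms should be allowed to bid, because a short market is followed by another one that inherits its states of charge. The question is a practical one: Australian batteries, for example, can rebid every five minutes \cite{Esch}.

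With fixed prices, two identical firms earn only the value of the energy that one of them could not absorb alone. Enough capacity therefore removes their market power. With rebidding, a firm can also use its bids to fill or empty its rival, and so create the scarcity from which it profits. In this paper we measure that effect. Our main contributions are:
\begin{itemize}
\item a closed-form truthful equilibrium of the duopoly with bid curves and Vickrey payments, for arbitrary capacities and arbitrarily correlated imbalances;
\item a lower bound, in terms of an electrical resistance, on payments in the pay-as-bid duopoly with Markovian unit imbalances; and
\item the resulting cost of rebidding, which is a logarithmic factor for standard independent imbalances, and a fixed fraction of the price cap for a class of energy-neutral imbalances.
\end{itemize}

The closest theory concerns sellers who deplete a fixed stock \cite{Dudey,MT}, two-bidder sequential auctions \cite{GS}, and price competition between hydro reservoirs with exogenous inflows \cite{GRS}. From this work we take the method of bidding opportunity costs. The tendency of a duopoly to move toward states of greater joint profit is also known \cite{BHV}. Our setting differs in that the market itself both fills and empties each firm. Work on competing storages has mainly studied quantity competition for arbitrage \cite{CFZ,ABBX,HLZ}, or has computed equilibria by learning \cite{Brock}. We know of no earlier closed-form solution, or resistance bound, for repeated bidding between storages with hard limits on both sides.

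Section~\ref{model} describes the market. Section~\ref{theory} gives the two general results, and Section~\ref{analysis} applies them to market design. The proofs are in the Appendix.

\section{Storage in repeated balancing markets}\label{model}

\subsection{Physical modeling}

We use the storage model of \cite{TMCP} without leakage. Firm $i\in\{1,2\}$ has capacity $S_i>0$, no operating cost and no power limit. Its rival is denoted $-i$. The states of charge after period $t$ form the vector $x^t\in\Omega=[0,S_1]\times[0,S_2]$. The imbalances $B^1,\dots,B^T$ have a known joint distribution, and $\E_t$ is the expectation given $B^1,\dots,B^t$. We write $[v]_a^b$ for $v$ truncated to $[a,b]$.

Generators, at price $R$, cover only what the two storages together cannot absorb. The total charge is therefore independent of the bids:
\[
Y^t=\left[Y^{t-1}+B^t\right]_0^{S_1+S_2},\qquad Y^0=x_1^0+x_2^0.
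\]
The market decides how it is divided, by choosing $x^t$ on the segment
\[
L(Y^t)=\{z\in\Omega: z_1+z_2=Y^t\}.
\]
At each endpoint of this segment, one firm is full or empty.

Let $D_i(x,B)$ be the state that follows $x$ when firm $i$ has \emph{priority}, meaning that it absorbs as much of $B$ as it can. Its $i$th coordinate is $[x_i+B]_0^{S_i}$. Firm $i$'s \emph{pivotal quantity} is the amount left to it when its rival has priority:
\begin{equation}\label{q}
q_i(x,B)=\dist\left(x_{-i}+B,[0,S_{-i}]\right)-\dist\left(x_1+x_2+B,[0,S_1+S_2]\right).
\end{equation}
As in \cite{TMCP}, $\Xs_i$ is the expected sum of these quantities when the rival has priority in every period.

\subsection{Market modeling}

Our benchmark is the \emph{fixed-price} market. There, firms with equal capacities and equal initial charges each earn $R\Xs_i$, and prices are zero if $\Xs_i=0$ \cite[Theorem~1 and Lemma~2]{TMCP}.

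Under \emph{rebidding}, the firms observe the state and the current imbalance, and then bid for that period only. They cannot withhold capacity. Marginal prices lie in $[-R,R]$. We allow negative prices because a firm may be willing to pay to move its state of charge. We consider two formats. In the first, firms submit bid curves and receive Vickrey payments \cite{Vickrey}, and the operator may charge one storage while discharging the other. The second keeps the single prices, merit order and pay-as-bid rule of \cite{TMCP}, and no energy passes between the storages.

\section{Competition with rebidding}\label{theory}

\subsection{Bid curves}

\subsubsection{Allocation and payoff rules.}
In period $t$, each firm submits a cost curve for its own quantity, with slopes in $[-R,R]$. That quantity determines the next state, so we regard the curve as a function $b_i$ on $L(Y^t)$. The operator chooses $x^t$ to minimize $b_1+b_2$, and pays firm $i$ the cost that its presence saves:
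\begin{equation}\label{pay}
Rq_i+b_{-i}(D_{-i})-b_{-i}(x^t).
\end{equation}
Here and below, $q_i$ and $D_i$ without arguments are evaluated at the current state and imbalance. The rule extends the Bertrand outcome, in which the winner is paid the loser's cost, to divisible quantities.

Let $U_i^t(z)$ be firm $i$'s expected profit after period $t$, given $B^1,\dots,B^t$ and $x^t=z$. Then $U_i^T=0$. Given these values, the bid $b_i=-U_i^t$ (up to a constant) is weakly dominant in period $t$, since it makes the operator maximize $U_i^t-b_{-i}$. We call the Markov perfect equilibrium in which these bids are always used the \emph{truthful equilibrium}. Backward induction determines its profits uniquely, however ties are broken.

\subsubsection{Equilibrium.}
The solution is expressed through a fictitious dispatch that involves no bidding. Start from $x\in L(Y^t)$ and allocate $B^{t+1},\dots,B^T$ with priority \emph{alternating} between the firms, beginning with firm $-i$. Along this path define two quantities.
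\begin{itemize}
\item $A_i^t(x)$ is the total amount that firm $i$ absorbs in the periods when it is second, minus the total that its rival absorbs in the periods when the rival is second. Amounts are counted in absolute value.
\item $s_i^t(x)$ is the sign of the first imbalance that the firm with priority cannot absorb in full, or zero if there is none.
\end{itemize}
Set
\[
G_i^t=R\,\E_tA_i^t,\qquad \Gamma^t=\max_{L(Y^t)}\left(G_1^t+G_2^t\right),\qquad \Delta^t=\Gamma^t-G_1^t-G_2^t\geq0.
\]

\begin{theorem}\label{solve}
For all capacities and every joint distribution of $B^1,\dots,B^T$, the truthful equilibrium exists and has the following form.
\begin{enumerate}
\item The dispatch $x^t$ maximizes $G_1^t+G_2^t$ on $L(Y^t)$, and
\[
U_i^t(x)=G_i^t(x)+\E_t\sum_{k=t+1}^T\Gamma^k.
\]
\item Firm $i$'s marginal bid in period $t$ is $db_i/dz_i=R\,\E_ts_i^t(z)$ for almost every $z\in L(Y^t)$.
\item If $\bar x^t$ is the path from $x^0$ on which firm $-i$ always has priority, then
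\begin{equation}\label{rent}
U_i^0(x^0)=R\Xs_i+\sum_{t=1}^T\E\Delta^t(\bar x^t).
\end{equation}
\end{enumerate}
\end{theorem}

A marginal bid is thus $R$ times the difference of two exit probabilities. By (\ref{rent}), firms with equal capacities and initial charges never earn less than in the fixed-price market, whatever the imbalances. The next result shows where the market takes their states of charge.

\begin{theorem}\label{polar}
Suppose that $S_1=S_2$ and that the imbalances are i.i.d.\ with a positive log-concave density, such as a Gaussian. In the truthful equilibrium, at least one firm is completely full or completely empty after every period $t$ with $1\leq t<T$.
\end{theorem}

In this case the outcome does not depend on the use of Vickrey payments. The bids in the next lemma are adapted from the theory of menu and split-award auctions \cite{BW,AY}.

\begin{lemma}\label{pab}
In the setting of Theorem~\ref{polar}, suppose that firms are paid as bid, and may submit any lower semicontinuous curves with $b_i(D_{-i})\leq Rq_i$. Let ties be broken in favor of joint continuation profit. Then the dispatch and payments of the truthful equilibrium are also an equilibrium outcome of this market.
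\end{lemma}

\subsection{Single prices}\label{single}

\subsubsection{Allocation and payoff rules.}
Now let capacities and states be integers, and let the horizon be infinite with discount factor $\beta\in(0,1)$. Suppose that $Y^t$ is an irreducible Markov chain on an interval of at least two integers. It moves from $y$ to $y\pm1$ with probability $r_y^\pm$, and otherwise stays at $y$. Let $\pi$ be its stationary distribution, and set
\[
\kappa_y=\pi_yr_y^+=\pi_{y+1}r_{y+1}^-,
\]
with $\kappa_y=0$ unless both $y$ and $y+1$ are in the interval. When the total charge moves, each firm that can absorb the unit bids a price in $[-R,R]$. The lower bid wins and is paid. A firm that bids alone receives $R$.

Let $U_i(x)$ be firm $i$'s discounted future profit on reaching state $x$. Suppose that both firms can bid, and that $z^i$ is the next state if firm $i$ wins. Its opportunity cost of winning is then $c_i=U_i(z^{-i})-U_i(z^i)$. In a \emph{stationary Bertrand equilibrium}, both firms bid $[\max\{c_1,c_2\}]_{-R}^R$ and the tie goes to the firm with the lower cost. Any lottery may be used if the costs are equal. With this customary tie rule, neither firm gains by changing its bid.

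\subsubsection{Equilibrium payments.}
Regard the integer points of $\Omega$ as an electrical network. Neighboring points with total charges $y$ and $y+1$ are joined by a resistance $\kappa_y$. Let $\Res$ be the effective resistance between the corners $(S_1,0)$ and $(0,S_2)$. That is, $\Res$ is the least value of $\sum_{\rm edges}\kappa j^2$ over unit flows $j$ from one corner to the other.

\begin{theorem}\label{resist}
A stationary Bertrand equilibrium exists. In every such equilibrium and from every initial state,
\[
(1-\beta)\,\E\sum_{t\geq1}\beta^{t-1}(\text{payment in period }t)\;\geq\;2R\Res-C(1-\beta),
\]
where $C$ depends only on $R$, the capacities and the chain.
\end{theorem}

The constant $2$ cannot be increased. Take $S_1=S_2=1$ and i.i.d.\ imbalances equal to $\pm1$ with equal probability. By symmetry, there is an equilibrium with price zero in all contested periods. Its long-run payment per period is $R/3$, and $\Res=1/6$.

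\section{Analysis of electricity markets}\label{analysis}

\subsection{Independent imbalances}

We begin with a class that contains the Gaussian imbalances of \cite{TMCP}.

\begin{theorem}\label{iid}
Let the imbalances be i.i.d.\ with a log-concave density, mean zero and variance $\sigma^2$. Let $S_2=S$ and $S_1=\ell S$, where $\ell\geq1$ is fixed. Put $\nu=1$ if $\ell=1$ and $\nu=2$ if $\ell>1$. In the truthful equilibrium, as $S\to\infty$,
\[
\lim_{T\to\infty}\frac{U_i^0(x^0)}{T}\sim\frac{2\nu}{\pi}\,\frac{R\sigma^2\ln S}{S_1+S_2},
\qquad
\lim_{T\to\infty}\frac{R\Xs_i}{T}\sim\frac{R\sigma^2}{S_{-i}}-\frac{R\sigma^2}{S_1+S_2}.
\]
\end{theorem}

For identical firms, rebidding multiplies the long-run payment by $(2/\pi+o(1))\ln S$. The extra profit arises near the two corners at which one firm is full and the other empty. With unequal capacities these corners have different total charges, and the firms can exploit both. At a given total capacity, any fixed proportional asymmetry therefore doubles the leading term.

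Single prices give at least the same factor for identical firms. For i.i.d.\ imbalances equal to $\pm1$ with equal probability, every $\kappa_y$ is $1/(2(2S+1))$. The corner-to-corner resistance of an $n\times n$ grid of unit resistors is $(4/\pi)\ln n+O(1)$ \cite{EW}. As $\beta\to1$, Theorem~\ref{resist} therefore gives a payment of at least $(2/\pi+o(1))R\ln S/S$ per period. With fixed prices, the leading firm's charge and the total charge are both uniform in the long run, and the payment is $2R/(S+1)-2R/(2S+1)\sim R/S$.

\subsection{Energy-neutral imbalances}

Operators have proposed keeping cumulative imbalances near zero so that storage can follow them \cite[Section~2.2]{TMCP}. With fixed prices this can remove market power entirely. With rebidding, it can leave prices bounded away from zero however much capacity is built.

\begin{theorem}\label{neutral}
Let $Z^1,Z^2,\dots$ be i.i.d.\ with a symmetric unimodal density supported in $[-b,b]$. Let $Z^0=0$ and $B^t=Z^t-Z^{t-1}$. Suppose that $S_1=S_2=S\geq2b$ and $x^0=(S/2,S/2)$. Then $\Xs_1=\Xs_2=0$, but in the truthful equilibrium
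\[
\liminf_{T\to\infty}\frac{U_1^0(x^0)+U_2^0(x^0)}{\E\sum_{t=1}^T|B^t|}\geq\frac R3.
\]
\end{theorem}

Here either firm could absorb the whole signal forever, using a fraction $2b/S$ of its capacity. The total charge matters: half of the combined capacity is just enough to fill one firm and leave the other empty.

The effect does not require transfers between the storages. In the single-price market, let $S_1=S_2=S\geq2b$ with $S$ even, and start both firms half full. Let $Y^t$ be a simple random walk on $\{S-b,\dots,S+b\}$ that steps inward at the ends. Again $\Xs_i=0$. The two edges at each of the corners $(S,0)$ and $(0,S)$ have resistance $1/(4b)$, so $\Res\geq1/(4b)$. By Theorem~\ref{resist}, the average price as $\beta\to1$ is at least $R/(2b)$ for every such $S$. For $b=1$ this is half of the cap.

\subsection{Pricing the pivotal quantity}

In the Vickrey market, the incentive to drive the states apart comes from paying $R$ for pivotal energy even when no generator is needed. Consider instead a price that depends only on the combined storage. Let $p^{T+1}=0$. Let $p^t=R\,\mathrm{sign}(B^t)$ if generators are used in period $t$, and $p^t=\E_tp^{t+1}$ otherwise.

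\begin{lemma}\label{mitigate}
Replace $Rq_i$ in (\ref{pay}) by $p^t\,\mathrm{sign}(B^t)\,q_i$. For every imbalance distribution, the truthful equilibrium then pays firm $i$ exactly $p^t(x_i^t-x_i^{t-1})$, and $U_1^t+U_2^t$ is constant on $L(Y^t)$.
\end{lemma}

In the setting of Theorem~\ref{neutral} we have $p^t=0$, so this rule restores zero payments. It requires the operator to know the distribution of the imbalances.

\section{Conclusion and future work}

Our results suggest two lessons for markets served by two storages.
\begin{itemize}
\item Holding prices fixed over a long horizon can lower payments by an unbounded factor.
\item Spare capacity does not by itself make a market with rebidding competitive, because the firms' bids determine how the stored energy is divided.
\end{itemize}

Several questions remain. For single prices we have proved only a lower bound, and we do not know whether it is asymptotically tight for independent imbalances. Our results concern the equilibria defined in Section~\ref{theory}, and not all subgame perfect equilibria. With three or more firms, a firm's own quantity no longer determines the next state, so Theorem~\ref{solve} does not extend directly. Losses, withholding and strategic capacity commitment are also left open.

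\section*{Appendix}

\begin{proof}[Proof (Theorem~\ref{solve})]
We first differentiate $A_i^t$ along $L(Y^t)$ for a fixed sequence of imbalances. Call the first distance in (\ref{q}) the \emph{overflow} of the firm with priority. The second distance depends only on the total charge. Up to a constant, $A_i^t$ is therefore the sum of firm $-i$'s overflows minus the sum of firm $i$'s. It is continuous in $x$.

Outside a finite set of $x$, a small change in $x$ affects neither the time nor the sign $s=s_i^t(x)$ of the first overflow. That overflow leaves the state at the same endpoint of its segment, so all later terms are unchanged. Raising $x_i$ by $h$ and lowering $x_{-i}$ by $h$ changes the first overflow by $sh$ if it is firm $i$'s, and by $-sh$ if it is firm $-i$'s. In both cases $dA_i^t/dx_i=-s$. By Fubini's theorem, $G_i^t$ is $R$-Lipschitz in $x_i$, with
\begin{equation}\label{slope}
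dG_i^t/dx_i=-R\,\E_ts_i^t\quad\text{almost everywhere.}
\end{equation}

Put $\psi^t=\E_t\sum_{k>t}\Gamma^k$ and suppose that $U_i^t=G_i^t+\psi^t$ for both firms, as holds for $t=T$. The bids $-U_i^t$ are admissible by (\ref{slope}). They lead the operator to maximize $U_1^t+U_2^t$, and the maximum is $\Gamma^t+2\psi^t$. Adding $U_i^t(x^t)$ to (\ref{pay}) gives
\begin{align}
U_i^{t-1}(x)&=\E_{t-1}\left[Rq_i+\Gamma^t+2\psi^t-U_{-i}^t(D_{-i})\right]\label{rec}\\
&=\E_{t-1}\left[Rq_i-G_{-i}^t(D_{-i})\right]+\psi^{t-1}.\nonumber
\end{align}
By definition $A_i^{t-1}(x)=q_i-A_{-i}^t(D_{-i})$, so the last expectation is $G_i^{t-1}(x)$. This proves parts 1 and 2. The bracket in (\ref{rec}) also equals $Rq_i+\Delta^t(D_{-i})+U_i^t(D_{-i})$. Iterating this form gives part 3.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{polar})]
We first allow unequal capacities. Until the first overflow, the alternating dispatch moves the two charges as independent random walks. Let $\tau_j$ be the number of its own steps after which walk $j$ leaves $[0,S_j]$. Let $u_k^j(x_j)$ and $d_k^j(x_j)$ be the probabilities that $\tau_j=k$ with an upward and a downward exit, and let $v_k^j(x_j)=\Prob(\tau_j\geq k)$.

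Use the same two walks to compute $s_1^t$ and $s_2^t$, so that only the order of moves differs. Let $n=T-t$ and $m=\lfloor n/2\rfloor$. The signs can differ only if $\tau_1=\tau_2\leq m$, or if $n$ is odd and $\min\{\tau_1,\tau_2\}=m+1$. By (\ref{slope}),
\begin{align}
\frac1R\frac{d(G_1^t+G_2^t)}{dx_1}={}&2\sum_{k=1}^m\left(u_k^1d_k^2-d_k^1u_k^2\right)\label{joint}\\
&+\mathbf 1_{n\text{ odd}}\left[(u_{m+1}^1-d_{m+1}^1)v_{m+1}^2-(u_{m+1}^2-d_{m+1}^2)v_{m+1}^1\right].\nonumber
\end{align}

Now let $S_1=S_2=S$, and drop the superscripts. For a log-concave density $f$, the kernel $f(z-x)$ is totally positive of order two, and composition over $[0,S]$ preserves this property \cite{Karlin}. Hence the position after $k-1$ steps, conditioned on $\tau\geq k$, is stochastically increasing in the starting point. It follows that $u_k/v_k$ is nondecreasing and $d_k/v_k$ is nonincreasing. For $k=1$ both are strictly monotone, since $f>0$.

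When $x_1>x_2$, every term of (\ref{joint}) is thus nonnegative, and the term with index $1$ is positive. The function $G_1^t+G_2^t$ is also symmetric in $x_1$ and $x_2$. Its maximizers are therefore exactly the endpoints of $L(Y^t)$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{pab})]
Fix a period and take the truthful continuation values $U_i$. Let $J=U_1+U_2$ have maximum $J^*$, and set
\[
\Pi_i=Rq_i+J^*-U_{-i}(D_{-i}),\qquad g=\Pi_1+\Pi_2-J^*.
\]
Let firm $i$ bid $\Pi_i-U_i(z)$ for $z\neq D_{-i}$, and the weakly smaller amount $Rq_i$ at $D_{-i}$.

Away from $D_1$ and $D_2$, the total bid is $g+J^*-J(z)$. At $D_1$ and $D_2$ it is $g$. This is immediate if $D_1\neq D_2$. If $D_1=D_2$, this point is an endpoint of the segment, because $B^t\neq0$ almost surely. It then maximizes $J$ by the preceding proof, so $g=Rq_1+Rq_2$. Hence the operator chooses a maximizer of $J$, and firm $i$ obtains $\Pi_i$, as in (\ref{rec}).

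After any deviation by firm $i$, the operator can still choose $D_{-i}$ at cost at most $g$. If it chooses $z$, the firm therefore obtains at most $g-b_{-i}(z)+U_i(z)\leq\Pi_i$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{resist})]
Any candidate values with $|U_i|\leq R/(1-\beta)$ determine the prices and a convex set of lotteries over winners. They thus determine a convex set of updated values obeying the same bound. This correspondence has a closed graph, so Kakutani's theorem gives an equilibrium.

Fix any equilibrium. Let $V_i^\pm(x)$ be firm $i$'s expected payment plus continuation value once the imbalance $\pm1$ is announced at $x$. With $y=x_1+x_2$, the Bellman equation reads
\begin{equation}\label{bell}
N_i(x):=(1/\beta-1)U_i(x)=\sum_\pm r_y^\pm\left(V_i^\pm(x)-U_i(x)\right).
\end{equation}
The quantity to be bounded is $N=N_1+N_2$. Terms that carry a zero probability are omitted throughout.

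\emph{Step 1: equations for the costs.}
Let $e_1,e_2$ be the unit vectors, and label each unit square by its lower left corner $z$. Call the squares inside $\Omega$ \emph{cells}. For a cell, put
\[
c_1(z)=U_1(z+e_2)-U_1(z+e_1),\qquad c_2(z)=U_2(z+e_1)-U_2(z+e_2).
\]
If $z_1+z_2+1$ is outside the range of the chain, put $c_i(z)=0$. These are the costs in the auction for $+1$ at state $z$. Their negatives are the costs in the auction for $-1$ at $z+e_1+e_2$. Let $\theta_j^\pm(z)$ be the probabilities that firm $j$ wins these two auctions.

Write $c_i=\bar c_i+\epsilon_i$, where $\bar c_i=[c_i]_{-R}^R$. On the squares that border $\Omega$ from outside, put $\epsilon_i=0$. On these squares put $\bar c_i=-R$ below and to the left of $\Omega$, and $\bar c_i=R$ above and to the right. Define
\[
P=\tfrac12(\bar c_1+\bar c_2),\quad a=\bar c_2-\bar c_1,\quad M=\bar c_1+a^+,\quad m=\bar c_1-a^-,
\]
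where $a^\pm=\max\{\pm a,0\}$. The prices in the two auctions of a cell are $M$ and $-m$. Firm 1 wins the first if $a>0$ and loses it if $a<0$. Hence, for a cell $w$,
\begin{equation}\label{V}
V_1^+(w)=U_1(w+e_1)+M+\theta_2^+\epsilon_1=U_1(w+e_2)+a^+-\theta_1^+\epsilon_1.
\end{equation}
The first expression remains valid at a state $w$ where only firm 1 can absorb $+1$, and the second where only firm 2 can. Using (\ref{V}) and its mirror image for $-1$, we find for each cell $z$ that
\begin{equation}\label{diff}
\begin{aligned}
V_1^+(z+e_2)-V_1^+(z+e_1)&=(M+\theta_2^+\epsilon_1)(z+e_2)-(a^+-\theta_1^+\epsilon_1)(z+e_1),\\
V_1^-(z+e_2)-V_1^-(z+e_1)&=(m+\theta_2^-\epsilon_1)(z-e_2)+(a^-+\theta_1^-\epsilon_1)(z-e_1).
\end{aligned}
\end{equation}
By (\ref{bell}), with $y=z_1+z_2+1$,
\begin{equation}\label{ceq}
(1/\beta-1)c_1(z)=\sum_\pm r_y^\pm\left[V_1^\pm(z+e_2)-V_1^\pm(z+e_1)-\bar c_1(z)-\epsilon_1(z)\right].
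\end{equation}
The equations for firm 2 follow by exchanging the indices, which also exchanges $a^+$ and $a^-$.

\emph{Step 2: an energy inequality.}
Multiply firm $i$'s equation (\ref{ceq}) by $\pi_y\bar c_i(z)$, and sum over both firms and all cells. The left side is nonnegative. We substitute (\ref{diff}) on the right and group the terms.

Each edge of the network separates two squares $z$ and $z+e_j$, and has resistance $\kappa=\kappa_{z_1+z_2+1}$. Along an edge on the boundary of $\Omega$, some firm $j$ is empty or full. Let $w$ be the adjacent cell, and put
\[
(F,\omega)=\begin{cases}(R+\bar c_j(w),\ \theta_j^+(w))&\text{if firm $j$ is empty,}\\ (R-\bar c_j(w),\ \theta_j^-(w))&\text{if firm $j$ is full.}\end{cases}
\]

First consider the terms containing $\epsilon_i(w)$. Those with weight $\kappa_{w_1+w_2}$ add up to that weight times
\[
\epsilon_i(w)\sum_{j:\,w-e_j\text{ is a cell}}\theta_j^+(w)\,\bar c_i(w-e_j)-\epsilon_i(w)\bar c_i(w).
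\]
Since $\epsilon_i\bar c_i=R|\epsilon_i|$ and $|\bar c_i|\leq R$, this expression is at most $-R|\epsilon_i(w)|$ times the sum of the omitted $\theta_j^+(w)$. The terms with weight $\kappa_{w_1+w_2+1}$ are bounded in the same way, using $\theta_j^-$. All the $\epsilon$ terms together are therefore at most $-R\sum_{\rm boundary}\kappa\,\omega(|\epsilon_1|+|\epsilon_2|)$.

We assign the remaining terms to edges, dividing each term $-\bar c_i^2$ equally between the two edges on the corresponding side of the cell. Take the edge between $z$ and $z+e_1$, and use primes for values at $z+e_1$. The two squares contribute $\kappa$ times
\[
\bar c_2M'-\bar c_1(a')^+-\tfrac12(\bar c_1^2+\bar c_2^2)
\quad\text{and}\quad
\bar c_2'm+\bar c_1'a^--\tfrac12\left((\bar c_1')^2+(\bar c_2')^2\right),
\]
respectively. The sum of these two expressions is
\[
-(P-P')^2-\tfrac14(a+a')^2+a(a')^+-a'a^-\;\leq\;-(P-P')^2,
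\]
because $a(a')^+-a'a^-\leq(aa')^+\leq(a+a')^2/4$. On a boundary edge, the expression for the outside square is absent from our sum, and direct substitution shows that it equals $-RF$. Edges between $z$ and $z+e_2$ are handled by exchanging the firms. We conclude that
\begin{equation}\label{energy}
\sum_{\rm edges}\kappa(P-P')^2\leq R\sum_{\rm boundary}\kappa\left[F-\omega(|\epsilon_1|+|\epsilon_2|)\right].
\end{equation}

Send along each directed edge the value of $P$ on its left minus the value on its right. This flow is conserved at every state except $(S_1,0)$ and $(0,S_2)$, where the outside values jump by $2R$. The left side of (\ref{energy}) is thus at least $4R^2\Res$.

\emph{Step 3: the boundary terms are bounded by payments.}
The boundary of $\Omega$ consists of two paths. Path $i$ is the set where $x_{-i}=0$ or $x_i=S_i$, and it has one state $x(y)$ for each total $y$. On either path, (\ref{bell}) gives
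\[
\sum_y\pi_yN(x(y))=\sum_y\kappa_y\sum_{k=1}^2\left[V_k^+(x(y))-U_k(x(y+1))+V_k^-(x(y+1))-U_k(x(y))\right].
\]
Consider the edge from $w=(y,0)$ to $w+e_1$. Only firm 1 can absorb $-1$ at $w+e_1$. By (\ref{V}) and its counterpart for firm 2, the inner sum is
\[
R+M+a^-+\theta_2^+(\epsilon_1-\epsilon_2)\geq F-\omega(|\epsilon_1|+|\epsilon_2|).
\]
The same inequality holds on the other three sides, by exchanging the firms or by exchanging full and empty. By Step 2, the sums $\sum_y\pi_yN(x(y))$ for the two paths total at least $4R\Res$. Some state $x^*$ in the range of the chain, on some path $i$, therefore has $N(x^*)\geq2R\Res$.

\emph{Step 4: other initial states.}
Let $J=N/(1-\beta)$ be the expected discounted payment, so that $|J|\leq R/(1-\beta)$. Awarding the unit to the firm with the lower cost selects the next state with the larger $U_1+U_2=\beta J$. So, if $x'$ is the next state under any feasible dispatch rule,
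\[
J(x)\geq-R+\beta\,\E J(x')\geq\E J(x')-2R.
\]
Take the rule that gives $+1$ to firm $i$ and $-1$ to its rival whenever possible. Off path $i$, every move increases $x_i-x_{-i}$. Once on the path, the state stays there. Since $Y^t$ is irreducible, the rule reaches $x^*$ at a time $\tau$ whose mean is bounded independently of $\beta$. Optional stopping gives $J(x)\geq J(x^*)-2R\,\E\tau$, and the theorem follows.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{iid})]
Constants $C,c>0$ depend only on $\ell$ and the density $f$. Put $K=S_1+S_2$. Let $W_k$ be the random walk from zero with step density $f$, and let $M_k=\max_{0\leq j\leq k}W_j$. We use these standard properties of log-concave densities:
\begin{itemize}
\item all moments are finite;
\item the convolution power $f^{*k}$ is unimodal and at most $C/\sqrt k$;
\item the mean excess of $B$, or of $-B$, over any nonnegative level is at most $C$.
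\end{itemize}
The last property and Wald's identity give the \emph{ruin estimate}: a walk started at distances $r$ and $r'$ from the ends of an interval leaves through the second end with probability $(r+O(1))/(r+r')$. We also use Kac's identity \cite{Kac} with the central limit theorem:
\[
m_k:=\E(M_k-M_{k-1})=\frac{\E W_k^+}{k}\sim\frac{\sigma}{\sqrt{2\pi k}}.
\]
The walk $-W$ has the same $m_k$, because $\E W_k=0$.

\emph{Step 1: the limit in $T$.}
Under permanent priority, the state reaches $(0,0)$ from anywhere in a fixed number of steps, with probability bounded below. Its law therefore converges in total variation to that of a stationary state $\bar x$. Let $Y=\bar x_1+\bar x_2$.

For a single storage of capacity $s$ in its stationary state $X$, let $\zeta=\dist(X+B,[0,s])$ and $w(s)=\E\zeta$. The upward and downward overflows have equal means. Comparing $\E(X+B)^2$ with $\E X^2$ gives $\sigma^2=s\,w(s)+\E\zeta^2$. The mean excess bound gives $\E\zeta^2\leq Cw(s)$, so $w(s)\sim\sigma^2/s$. By (\ref{q}), $\Xs_i/T\to w(S_{-i})-w(K)$. This proves the second formula.

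In the notation of (\ref{joint}), put
\[
h_j(x)=\sum_{k\geq1}u_k^j(x_j)\,d_k^{-j}(x_{-j}),\qquad I_j(y)=\int_{L(y)}h_j\,dx_1.
\]
As $T-t\to\infty$, the right side of (\ref{joint}) converges uniformly to $2(h_1-h_2)$. Hence $\Delta^t$ converges uniformly to
\begin{equation}\label{gap}
\Delta(x)=2R\max_{z\in L(x_1+x_2)}\int_x^z(h_1-h_2)\,dx_1.
\end{equation}
By (\ref{rent}), $U_i^0/T$ converges to $\E\Delta(\bar x)+O(R/S)$.

\emph{Step 2: $h_j$ is concentrated near a corner.}
Let $\delta_j(x)=(S_j-x_j)+x_{-j}$. We claim that for all $y$ and $r\geq0$,
\begin{equation}\label{tail}
\int_{L(y)\cap\{\delta_j\geq r\}}h_j\,dx_1\leq\frac C{1+r}.
\end{equation}
With $\xi=S_j-x_j$, we have $u_k^j\leq p_k(\xi):=\Prob(M_{k-1}\leq\xi<M_k)$, and $\int_0^\infty p_k=m_k$. The Markov property at time $\lfloor k/2\rfloor$ gives $p_k\leq\|f^{*\lfloor k/2\rfloor}\|_\infty\,m_{\lceil k/2\rceil}$ for $k\geq2$, so $p_k\leq C/k$ for all $k$. Doob's inequality for the second and fourth moments gives
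\[
\sum_{k\leq n}\int_{r/2}^\infty p_k=\E(M_n-r/2)^+\leq C\min\{\sqrt n,\,n^2/r^3\}.
\]
The same bounds hold for $d_k^{-j}$ as a function of $x_{-j}$. Where $\delta_j\geq r$, either $\xi$ or $x_{-j}$ is at least $r/2$. Integrate the corresponding factor and bound the other by $C/k$. The indices $n/2<k\leq n$ then contribute at most $C\min\{n^{-1/2},n/r^3\}$. Summing over powers of two $n$ proves (\ref{tail}).

Since $\delta_j\geq|y-S_j|$ on $L(y)$, it follows that
\begin{equation}\label{I}
I_j(y)\leq C/(1+|y-S_j|).
\end{equation}
From (\ref{gap}), $\Delta\leq2R\max\{I_1,I_2\}$. For a lower bound, take $z$ to be the endpoint with the larger $z_j$. The integral in (\ref{gap}) is then $I_j$, less the integral of $h_j$ over a set where $\delta_j\geq\delta_j(x)$, less that of $h_{-j}$ over a set where $\delta_{-j}\geq\delta_{-j}(x)$. By (\ref{tail}),
\begin{equation}\label{approx}
0\leq2R\max\{I_1,I_2\}(x_1+x_2)-\Delta(x)\leq\sum_{j=1}^2\frac{CR}{1+\delta_j(x)}.
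\end{equation}

\emph{Step 3: the mass of $h_j$.}
Write $\hat u_k=\int u_k^j$ and $\hat d_k=\int d_k^{-j}$. Then $\int I_j=\sum_k\hat u_k\hat d_k$, and $\hat u_k,\hat d_k\leq m_k$.

By the central limit theorem on blocks of $\lceil S^2\rceil$ steps, either of the walks $\pm W$ stays in an interval of length at most $S_1$ for $n$ steps with probability at most $Ce^{-cn/S^2}$. Reversing the first $\lfloor k/2\rfloor$ steps in the integral $\hat u_k$ gives $\hat u_k\leq Ce^{-ck/S^2}m_{\lceil k/2\rceil}$. The terms with $k>S^2$ therefore total $O(1)$.

Let $Q_n=M_n-\min_{0\leq k\leq n}W_k$. If $Q_n\leq S$, every starting point in $(S_j-M_n,S_j]$ leads to an upward exit by time $n$. Hence
\[
\sum_{k\leq n}(m_k-\hat u_k)\leq\E[M_n;\,Q_n>S]\leq\E Q_n^2/S\leq Cn/S,
\]
and likewise for $\hat d_k$. The indices $n/2<k\leq n$ thus contribute at most $C\sqrt n/S$ to $\sum_k(m_k^2-\hat u_k\hat d_k)$. Summing over powers of two up to $2S^2$, we obtain
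\begin{equation}\label{mass}
\int I_j(y)\,dy=\sum_{k\leq S^2}m_k^2+O(1)\sim\frac{\sigma^2}{\pi}\ln S.
\end{equation}

\emph{Step 4: the stationary state.}
We use the duality of \cite{Siegmund}. Let $W$ now be formed from the past imbalances, latest first. For $0\leq v<s$, a stationary storage of capacity $s$ holds more than $v$ exactly when $W$ leaves $(v-s,v]$ upward. This follows by iterating the equivalence $[X+B]_0^s>v\iff X>v-B$. It applies, with the same $W$, to $Y$ and to the charge of the firm with priority.

Suppose that firm 2 has priority, and let $r\leq S/4$ with $S$ large. If $\delta_1(\bar x)\leq r$, then $\bar x_2\leq r$ and $Y>S_1-r-1$. So $W$ leaves $(r-S_2,r]$ downward, and then leaves the larger interval $(-S_2-r-1,S_1-r-1]$ upward. At the first exit it is at most $2r+1$ above the lower end of the larger interval. Two uses of the ruin estimate give
\[
\Prob(\delta_1(\bar x)\leq r)\leq C(1+r)^2/S^2.
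\]
The other corner and the other priority are treated symmetrically. The right side of (\ref{approx}) therefore has mean $O(R/S)$ at $\bar x$.

Let $\mu$ be the law of $Y$. By the ruin estimate, its distribution function is within $C/S$ of the uniform one on $[0,K]$. The total variation of the function $f^{*n}$ is at most $C/\sqrt n$, so integration by parts gives
\begin{equation}\label{smooth}
\left|\mu*f^{*n}(y)-\frac1K\int_0^Kf^{*n}(y-z)\,dz\right|\leq\frac C{S\sqrt n}.
\end{equation}
By stationarity, the signed measure $\mu*f-\mu$ vanishes on $(0,K)$. Its total variation is $2\mu(\{0,K\})=O(1/S)$. Also,
\[
\mu*f^{*n}-\mu=\sum_{k=0}^{n-1}(\mu*f-\mu)*f^{*k}.
\]
Each $f^{*k}$ with $k\geq1$ tends to zero at infinity. For fixed $n$, this measure therefore has density $o(1/S)$ uniformly on $[S/2,K-S/2]$. Let $S\to\infty$ and then $n\to\infty$ in (\ref{smooth}). We find that $\mu$ has density $(1+o(1))/K$ uniformly on that interval.

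Outside that interval, $I_j\leq C/S$ by (\ref{I}). Hence (\ref{mass}) gives $\E I_j(Y)\sim\sigma^2\ln S/(\pi K)$. If $\ell=1$, then $I_1=I_2$ by symmetry. If $\ell>1$, then $\min\{I_1,I_2\}\leq C/S$ by (\ref{I}). In either case, (\ref{approx}) yields $\E\Delta(\bar x)\sim2\nu R\sigma^2\ln S/(\pi K)$.
\end{proof}

\begin{proof}[Proof (Theorem~\ref{neutral})]
A firm with permanent priority holds $S/2+Z^t\in[0,S]$, so $\Xs_i=0$. Also $Y^t=S+Z^t$, and generators are never used.

For $x\in L(Y^t)$, put $\xi=S-x_1$ and $\eta=x_2$, so that $\eta-\xi=Z^t$. If firm 2 has priority in the next period, the new $\eta$ is $[\xi+Z^{t+1}]_0^S$, and $q_1$ is the amount truncated. If firm 1 has priority, the new $\xi$ is $[\eta-Z^{t+1}]_0^S$, and $q_2$ is the amount truncated. Let $Z$ have the common law of the $Z^t$, with density $f$. By its symmetry,
\[
G_1^t(x)=Rg_{T-t}(\xi),\qquad G_2^t(x)=Rg_{T-t}(\eta),
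\]
where $g_0=0$ and
\[
g_{n+1}(v)=\phi(v)-\E g_n\left([v+Z]_0^S\right),\qquad\phi(v)=\E\dist(v+Z,[0,S]).
\]
Thus $g_n(v)$ is the alternating sum of the first $n$ mean overflows of a single storage started at $v$ and driven by copies of $Z$. These means converge, as in Step 1 of the preceding proof, so $g_n(v)=o(n)$.

Let $X_k$ be the charge of this storage when $v=0$, and let $w_k=\E\phi(X_{k-1})$. The point with $\xi=(Z^t)^-$ and $\eta=(Z^t)^+$ lies on $L(Y^t)$. Hence, for $t\geq1$,
\begin{equation}\label{Gam}
\E\Gamma^t\geq2R\,\E g_{T-t}(Z^+)=2R\left(w_1-g_{T-t+1}(0)\right).
\end{equation}

Let $\mathcal K$ be the self-adjoint operator on $L^2[0,S]$ with kernel $f(v-v')$. A symmetric unimodal density is a mixture of centered uniform densities, and $\sin\theta/\theta\geq-1/4$. The Fourier transform of $f$ therefore lies in $[-1/4,1)$ away from the origin. So the spectrum of $\mathcal K$ lies in $[-1/4,1]$, and $1$ is not an eigenvalue.

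Put $d(v)=\Prob(Z>v)$ and $u(v)=d(S-v)$. Then $\phi'=u-d$, and induction gives $\Prob(X_k>v)=\sum_{j<k}\mathcal K^jd(v)$ for $0\leq v<S$. Since $\mathcal K$ commutes with the reflection $v\mapsto S-v$,
\[
w_k-w_{k+1}=\langle d-u,\mathcal K^{k-1}d\rangle=\tfrac12\langle d-u,\mathcal K^{k-1}(d-u)\rangle=\int\lambda^{k-1}\,d\mu(\lambda),
\]
where $\mu$ is the spectral measure of $(d-u)/\sqrt2$. Its mass is $\int d^2$, because $S\geq2b$ implies $du=0$. It follows that
\[
g_n(0)+g_{n+1}(0)=w_1+\sum_{k=1}^n(-1)^{k-1}(w_k-w_{k+1})\longrightarrow w_1+\int\frac{d\mu}{1+\lambda}\leq w_1+\frac43\int d^2.
\]
We have $w_1=\int d$ and $d\leq1/2$. Theorem~\ref{solve} and (\ref{Gam}) now give
\[
\liminf_{T\to\infty}\frac{U_1^0+U_2^0}{T}\geq2R\int_0^S\left(d-\frac43d^2\right)\geq\frac{4R}3\int_0^Sd(1-d).
\]
Finally, $\E|B^t|=4\int_0^Sd(1-d)$ for $t\geq2$.
\end{proof}

\begin{proof}[Proof (Lemma~\ref{mitigate})]
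We show by backward induction that $U_i^t(z)+z_i\,\E_tp^{t+1}$ is constant on $L(Y^t)$. This holds for $t=T$. If it holds for $t$, then $U_1^t+U_2^t$ is constant, and both bids are linear with slope $\E_tp^{t+1}$. Either this slope equals $p^t$, or generators are used and $L(Y^t)$ is a single point. In both cases the modified payment is $p^t(x_i^t-x_i^{t-1})$. Payment plus continuation value is then $-p^tx_i^{t-1}$ plus a term that does not depend on how $Y^{t-1}$ was divided. Taking $\E_{t-1}$ completes the induction.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AY} J.~J. Anton and D.~A. Yao. Split awards, procurement, and innovation. \emph{RAND Journal of Economics}, 20(4):538--552, 1989.

\bibitem{ABBX} J.~Anunrojwong, S.~R. Balseiro, O.~Besbes, and B.~Xu. Battery operations in electricity markets: Strategic behavior and distortions. arXiv:2406.18685.

\bibitem{BW} B.~D. Bernheim and M.~D. Whinston. Menu auctions, resource allocation, and economic influence. \emph{Quarterly Journal of Economics}, 101(1):1--31, 1986.

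\bibitem{Brock} E.~Brock, S.~B. Gadipudi, S.~Sojoudi, and J.~Lavaei. Strategic arbitrage in electricity markets: A multi-agent policy optimization framework. arXiv:2610.30446, 2026.

\bibitem{BHV} C.~Budd, C.~Harris, and J.~Vickers. A model of the evolution of duopoly: Does the asymmetry between firms tend to increase or decrease? \emph{Review of Economic Studies}, 60(3):543--573, 1993.

\bibitem{CFZ} J.~Cruise, L.~Flatley, and S.~Zachary. Impact of storage competition on energy markets. arXiv:1606.05361, 2016.

\bibitem{Dudey} M.~Dudey. Dynamic Edgeworth-Bertrand competition. \emph{Quarterly Journal of Economics}, 107(4):1461--1477, 1992.

\bibitem{Esch} N.~Eschenbaum. Shared bidding algorithms and competition: Evidence from electricity markets. arXiv:2607.13002, 2026.

\bibitem{EW} J.~W. Essam and F.~Y. Wu. The exact evaluation of the corner-to-corner resistance of an $M\times N$ resistor network: Asymptotic expansion. \emph{Journal of Physics A}, 42:025205, 2009.

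\bibitem{GS} I.~L. Gale and M.~Stegeman. Sequential auctions of endogenously valued objects. \emph{Games and Economic Behavior}, 36(1):74--103, 2001.

\bibitem{GRS} A.~Garcia, J.~D. Reitzes, and E.~Stacchetti. Strategic pricing when electricity is storable. \emph{Journal of Regulatory Economics}, 20(3):223--247, 2001.

\bibitem{HLZ} R.~Hu, M.~Ludkovski, and H.~Zhang. Modeling stochastic multi-agent interaction in intraday battery energy storage dispatch with market power. arXiv:2605.01178, 2026.

\bibitem{Kac} M.~Kac. Toeplitz matrices, translation kernels and a related problem in probability theory. \emph{Duke Mathematical Journal}, 21:501--509, 1954.

\bibitem{Karlin} S.~Karlin. \emph{Total Positivity}, volume~1. Stanford University Press, 1968.

\bibitem{MT} V.~Mart\'inez-de-Alb\'eniz and K.~Talluri. Dynamic price competition with fixed capacities. \emph{Management Science}, 57(6):1078--1093, 2011.

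\bibitem{Siegmund} D.~Siegmund. The equivalence of absorbing and reflecting barrier problems for stochastically monotone Markov processes. \emph{Annals of Probability}, 4(6):914--924, 1976.

\bibitem{TMCP} J.~A. Taylor, J.~L. Mathieu, D.~S. Callaway, and K.~Poolla. Price and capacity competition in balancing markets with energy storage. arXiv:1503.06851, 2015.

\bibitem{Vickrey} W.~Vickrey. Counterspeculation, auctions, and competitive sealed tenders. \emph{Journal of Finance}, 16(1):8--37, 1961.

\end{thebibliography}
\end{document}
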